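# A NESTED-BALL PROOF OF SEMI-LOCAL CONVERGENCE FOR COORDINATE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yin's semi-local convergence theorem for greedy coordinate relaxation applied to $F(x)=0$, with a misprint in its statement corrected. The theorem assumes that $F'$ is bounded and uniformly nonsingular, that $\|F\|_2^2$ has a Lipschitz gradient, that the steps lie in a prescribed range, and that the domain contains an explicit ball about the starting point. Around each iterate we draw a ball whose radius is proportional to the residual. These balls are nested and shrink geometrically, which gives all the conclusions at once.

**Key Words and Phrases:** Semi-local convergence, coordinate relaxation, nonlinear equation, nested balls.

**2020 Mathematics Subject Classification:** 65H10, 65J15.

## 1. INTRODUCTION

Let $F:D\subset\mathbb R^n\to\mathbb R^n$ be continuously differentiable. A coordinate relaxation method for the system

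$$F(x)=0,\qquad x\in D, \tag{1.1}$$

changes one unknown at a time:

$$x^{k+1}=x^k-\omega_k t_{i_k}e^{i_k},\qquad k=0,1,\dots \tag{1.2}$$

Here $e^1,\dots,e^n$ is the standard basis, and the index $i_k$, the step-size $t_{i_k}$ and the relaxation parameter $\omega_k$ are chosen at each step.

Yin [10] proved a semi-local convergence theorem for (1.2) with a greedy choice of $i_k$. The argument, which is the only proof of that theorem known to us, follows the pattern of Polyak's analysis of the gradient method [8]. Three assertions are carried through a simultaneous induction. The step lengths are summed once to keep the iterates in $D$ and again to obtain a Cauchy sequence, and a passage to the limit gives the error bound.

Several later results are closely related. Karimi, Nutini and Schmidt [6] gave a short proof that greedy coordinate descent reduces function values at a linear rate, under global hypotheses and assuming that a minimizer exists. Oymak and Soltanolkotabi [7] and Chatterjee [4] proved semi-local theorems for the full gradient method. The closest to our approach is [7], where a weighted sum of the residual and the distance from the starting point is bounded, together with the length of the path.

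Our proof compares only consecutive iterates. Attach to $x^k$ a ball of radius proportional to $\|F(x^k)\|_2$. For a certain $q<1$, one step moves the center by at most $1-q$ times the radius, and the new radius is at most $q$ times the old. So each ball contains the next. This one inclusion keeps the iterates in $D$, produces the solution and bounds the error. It replaces the three-part induction, both summations and the Cauchy estimate.

The ingredients are classical. The decrease of the residual is the usual descent estimate, which [10] states without proof and which we prove below. Boyd and Wong [2] and Edalat and Heckmann [5] proved the contraction principle by nested sets and by chains of formal balls, respectively. Related ideas underlie Caristi's theorem [3] and Pták's nondiscrete induction [9]. Our contribution is to apply this device to (1.2).

Write $\|\cdot\|$ for the Euclidean norm and $S(x,t)$ for the closed ball with center $x$ and radius $t$, and put

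$$g_j(x)=F(x)^TF'(x)e^j=\tfrac12\,\partial_j\|F(x)\|^2 .$$

Given $r_1,\dots,r_n>0$ and $0<\delta\le\beta<1$, the iteration order of [10] is

$$|g_{i_k}(x^k)|=\max_{1\le j\le n}|g_j(x^k)|, \tag{1.3}$$

and the steps are subject to

$$\frac{1-\beta}{1-\delta}\,\frac{|g_{i_k}(x^k)|}{r_{i_k}}\le t_{i_k}\operatorname{sgn}g_{i_k}(x^k)\le\frac{1+\beta}{1+\delta}\,\frac{|g_{i_k}(x^k)|}{r_{i_k}},\qquad 1-\delta\le\omega_k\le1+\delta. \tag{1.4}$$

We take $\operatorname{sgn}0=1$, so that the iteration does not move away from a zero of $F$.

## 2. SEMI-LOCAL CONVERGENCE BY NESTED BALLS

The following is Theorem 2.1 of [10]. We have deleted a misprinted transpose and supplied the definition of $q$ (see Remark 2.2). Nonsingularity of $F'$ is not listed because it follows from $r>0$. Let $r_{\min}=\min_j r_j$ and $r_{\max}=\max_j r_j$.

**Theorem 2.1.** *Suppose that $F$ is continuously differentiable on $D$, that*

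$$|g_j(x)-g_j(y)|\le r_j\|x-y\|\qquad(x,y\in D,\ 1\le j\le n), \tag{2.1}$$

*and that*

$$\nu=\sup_{x\in D}\max_j\|F'(x)e^j\|<\infty,\qquad r=\inf_{\|y\|=1}\,\inf_{x\in D}\,\max_j|y^TF'(x)e^j|>0. \tag{2.2}$$

*Let $0<\delta\le\beta<1$ with $(1-\beta^2)r^2<r_{\min}$, let $x^0\in D$, and set*

$$q=\Big(1-\frac{(1-\beta^2)r^2}{r_{\max}}\Big)^{1/2}\in(0,1),\qquad c=\frac{(1+\beta)\nu}{(1-q)r_{\min}},\qquad t_0=c\|F(x^0)\|.$$

*If $S=S(x^0,t_0)\subset D$, then the iteration (1.2) is well defined for all choices obeying (1.3) and (1.4), and*

- (i) *every $x^k$ lies in $S$;*
- (ii) *$x^k$ converges to a point $x^*\in S$ with $F(x^*)=0$;*
- (iii) *$\|x^k-x^*\|\le t_0q^k$ for all $k\ge0$.*

*Proof.* For $x\in D$ let $B(x)=S(x,c\|F(x)\|)$. Consider a step from an iterate $x=x^k$ with $B(x)\subset D$. Write $i=i_k$, $g=g_i(x)$ and $s=\omega_kt_{i_k}$, so that the next iterate is $y=x-se^i$. Multiplying the bounds in (1.4), and combining (1.3) with (2.2), we have

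$$|r_is-g|\le\beta|g|,\qquad r\|F(x)\|\le|g|\le\nu\|F(x)\|. \tag{2.3}$$

Hence

$$\|y-x\|=|s|\le\frac{(1+\beta)|g|}{r_i}\le(1-q)\,c\|F(x)\|, \tag{2.4}$$

and so the segment $[x,y]$ lies in $B(x)\subset D$. For $u$ between $0$ and $s$, the derivative of $\|F(x-ue^i)\|^2$ is $-2g_i(x-ue^i)$, which by (2.1) differs from $-2g$ by at most $2r_i|u|$. Integrating and then using (2.3), we get

$$
\begin{aligned}
\|F(y)\|^2&\le\|F(x)\|^2-2gs+r_is^2=\|F(x)\|^2-\frac{g^2-(r_is-g)^2}{r_i}\\
&\le\|F(x)\|^2-\frac{(1-\beta^2)g^2}{r_i}\le q^2\|F(x)\|^2 .
\end{aligned}\tag{2.5}
$$

By (2.4) and (2.5), $\|y-x\|+c\|F(y)\|\le c\|F(x)\|$. Thus $B(y)\subset B(x)\subset D$, and the same reasoning applies to the next step.

Starting from $B(x^0)=S\subset D$, we obtain nested compact balls

$$S=B(x^0)\supset B(x^1)\supset B(x^2)\supset\cdots,$$

which have a common point $x^*$. By (2.5) their radii satisfy $c\|F(x^k)\|\le t_0q^k$. This proves (i) and (iii). It also shows that $x^k\to x^*$ and $F(x^k)\to0$, so (ii) follows by continuity. $\square$

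The two remarks below are not needed for the proof.

**Remark 2.2.** We justify the two repairs to the statement in [10]. Note that $\omega_k=1$, $t_{i_k}=g_{i_k}(x^k)/r_{i_k}$ always satisfies (1.4). Call this the *unrelaxed step*.

(a) In [10], condition (2.1) is printed with $F(x)^TF'(x)^Te^j$, although the algorithm and the proof use $F(x)^TF'(x)e^j$. With the extra transpose the theorem would be false. Indeed, let $F(x)=(2x_2,\,x_1/2)^T$ on $\mathbb R^2$. Then $F(x)^TF'(x)^Te^j=x_j$, so the printed condition holds with $r_1=r_2=1$. Also $\nu=2$ and $0<r\le1/2$. But $g_1(x)=x_1/4$ and $g_2(x)=4x_2$, so unrelaxed steps from $x^0=e^2$ give $x^k=(-3)^ke^2$.

(b) The number $q$ is not defined in [10]. Our value is the one given by the display following (2.5) in that paper. The resulting rate can be attained: for $F(x)=x$ on $\mathbb R$ with $r_1=1$ we have $q=\beta$, and the longest steps allowed give $x^k=(-\beta)^kx^0$. Moreover, $r_{\max}$ cannot be replaced by $r_{\min}$ in the definition of $q$. For $F(x)=x$ on $\mathbb R^2$ with $r_1=1$ and $r_2=M>1$, the modified $q<1$ would not depend on $M$, whereas unrelaxed steps from $e^2$ give $x^k=(1-1/M)^ke^2$.

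**Remark 2.3.** A few more lines remove the hypothesis $\nu<\infty$: Theorem 2.1 remains true without it if $c$ is replaced by

$$c'=\frac{1+q}{(1-\beta)r}.$$

When $\nu$ is finite, $c/c'=\nu r_{\max}/(r\,r_{\min})\ge1$, so the new ball is no larger. The idea, taken from Łojasiewicz's trapping argument (see [1, 4]), is to bound the step by the drop in the residual.

Define $B(x)$ using $c'$, keep the other notation of the proof, and put $a=\|F(x)\|$. If $a=0$, then $y=x$. Otherwise, let $u$ lie between $0$ and $s$, with $|u|\le c'a$. By (2.3), $gu\ge0$ and $r_i|u|\le(1+\beta)|g|$, so the integration used for (2.5) gives

$$0\le\|F(x-ue^i)\|^2\le a^2-2gu+r_iu^2\le a^2-(1-\beta)ra|u|.$$

The right side would be negative at $|u|=c'a$. Hence $|s|<c'a$, so $[x,y]\subset B(x)$, and (2.5) gives $b:=\|F(y)\|\le qa$. Taking $u=s$ now yields

$$(1-\beta)ra|s|\le a^2-b^2\le(1+q)a(a-b).$$

Thus $|s|+c'b\le c'a$, so $B(y)\subset B(x)$, and the proof ends as before.
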